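\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\ip[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}{Definition}

\begin{document}

\begin{frontmatter}
\title{Critical Sampling Rates for Initial Value Problems with Sparse Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $\dot x=f(t,x)$ be an $L$-Lipschitz system in $\R^m$ with $s$-sparse initial data. Suppose that scalar measurements of the solution are taken one after another, $R$ per unit time. How large must $R$ be for them to determine the initial data, whatever $f$ is? We show that the best possible rate has order $L\sqrt{sm\ln(em/s)}$. Below it, not even infinitely many measurements suffice. For Gaussian sensors and weighted $l_1$ minimization we find the exact threshold. If the problem without dynamics needs $d$ measurements, then the critical rate is $2L\sqrt{d(m-d)}$ for $d\le m/2$ and $Lm$ otherwise. Above that rate, an explicit integral gives the number of measurements needed.
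\end{abstract}
\end{frontmatter}

\section{Introduction and Results}

A vector in $\R^m$ is $s$-sparse if it has at most $s$ nonzero entries. Such a vector can be stably recovered from a number of linear measurements of order
\[
H:=s\ln(em/s).
\]
Tarfulea \cite{T} carried this principle over to the initial value problem
\begin{equation}\label{ode}
\dot x(t)=f(t,x(t)),\qquad x(0)=x^0 .
\end{equation}
He showed that if $A$ has the restricted isometry property and $T$ is small, then $Ax(T)$ determines a sparse $x^0$, and weighted $l_1$ minimization recovers it. His hypotheses involve $f$ only through its Lipschitz constant, so one set of sensors serves a whole class of systems. We denote by $\mathcal F_L$ the class of continuous $f:[0,\infty)\times\R^m\to\R^m$ with $|f(t,x)-f(t,y)|\le L|x-y|$, where $|\cdot|$ is the Euclidean norm.

In \cite{T} all entries of $Ax(T)$ are read at the same instant. Many compressive devices, such as the single-pixel camera, read one number at a time, and the state moves between readings (see \cite{SSB}). We therefore fix sensors $a_1,a_2,\ldots\in\R^m$ and a rate $R>0$, and observe
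\begin{equation}\label{obs}
b_i(x^0)=\ip{a_i}{x(i/R)},\qquad i=1,2,\ldots
\end{equation}
We write $b^N=(b_1,\ldots,b_N)$. As in \cite{T}, the reconstruction may use $f$.

\medskip
{\bf Question 1:} How large must $R$ be for some choice of sensors to determine $s$-sparse initial data for every $f\in\mathcal F_L$?

{\bf Question 2:} At a given rate, how many measurements does weighted $l_1$ minimization need?
\medskip

Measurements spread over time have been studied for a fixed linear system by Dai and Y\"uksel \cite{DY}, Sanandaji, Wakin and Vincent \cite{SWV}, and Joseph and Murthy \cite{JM}. For a fixed norm-preserving linear system, $O(H)$ random measurements taken at arbitrary times give stable recovery \cite[Theorem 2]{SWV}, so no condition on the rate appears. Without sparsity, Question 1 is related to Nehari's criteria \cite{N} which prevent every component of a solution of $\dot x=B(t)x$ from vanishing somewhere in an interval. We know of no earlier answer to either question.

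Our first result says that the rate needed is of the order of the geometric mean of $LH$ and $Lm$.

\begin{thm}\label{rate}
Let $m\ge2$ and $1\le s\le m$. There is an absolute constant $C$ such that the following hold.

(a) If $R\ge CL\sqrt{mH}$, then there are $N\le CH$ sensors such that
\[
|b^N(x)-b^N(x')|\ge\frac{\sqrt N}{4e}\,|x-x'|
\]
for all $f\in\mathcal F_L$ and all $s$-sparse $x,x'$. Independent standard Gaussian sensors work with probability at least $1/2$.

(b) If $R\le L\sqrt{mH}/1000$, then for every infinite sequence of sensors there are $f\in\mathcal F_L$ and $s$-sparse $x\ne x'$ with $b_i(x)=b_i(x')$ for all $i$.

(c) There is a single $f_*\in\mathcal F_L$, depending only on $m$ and $L$ and with norm-preserving flow, that has the following property. If $R\le L\sqrt{mH}/1000$, then for all sensors and all $N$,
\[
\inf\frac{|b^N(x)-b^N(x')|}{|x-x'|}=0,
\]
the infimum being over distinct $s$-sparse $x,x'$ in the unit ball.
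\end{thm}

Part (a) adapts the perturbation argument of \cite{T}; the main content is the converse. The logarithm in (b) is needed for mere uniqueness, although without dynamics $2s$ measurements give uniqueness. Part (c) shows that tailoring the sensors to $f$ does not lower the order of the rate needed for stable recovery. In particular, the result of \cite{SWV} quoted above fails for nonlinear systems.

We turn to Question 2. Let $\|x\|_{1,w}=\sum_iw_i|x_i|$ with $w_i>0$. Given data $b$ with $|b-b^N(x^0)|\le\epsilon$, the program of \cite{T} becomes
\[
(P^\epsilon)\qquad\text{minimize }\|x\|_{1,w}\quad\text{subject to }|b-b^N(x)|\le\epsilon .
\]

\begin{Def}[\cite{ALMT}]
The statistical dimension of a closed convex cone $C$ is $\Delta(C)=\E|\Pi_Cg|^2$, where $\Pi_C$ is the nearest-point projection onto $C$ and $g$ is a standard Gaussian vector.
\end{Def}

Let $D$ be the cone of all $v$ such that $\|x^0+tv\|_{1,w}\le\|x^0\|_{1,w}$ for some $t>0$. It is polyhedral, hence closed. Put $d=\Delta(D)$. When $f=0$ and the sensors are Gaussian, recovery passes from failure to success at $N\approx d$. This is the Donoho--Tanner transition \cite{DT,CRPW,ALMT}. Our second result says that for the class $\mathcal F_L$ the transition moves to
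\begin{equation}\label{Nstar}
N\approx\int_0^d\frac{dz}{\big(1-\frac{2L}{R}\sqrt{z(m-z)}\big)_+},
\end{equation}
where $1/0=\infty$. This integral is finite exactly when $R$ exceeds
\[
R_c=\begin{cases}2L\sqrt{d(m-d)},&d\le m/2,\\ Lm,&d\ge m/2.\end{cases}
\]

\begin{thm}\label{exact}
Let the sensors be independent standard Gaussian vectors. Consider a sequence of problems $(m,x^0,w,L,R,N)$ such that $d\to\infty$ and
\[
\frac dm\to\delta\in[0,1],\qquad \frac{2L\sqrt{dm}}R\to\lambda\in(0,\infty),\qquad\frac Nd\to\nu\in(0,\infty).
\]
Put
\[
G(y)=\sqrt{y(1-\delta y)},\qquad \nu_*=\int_0^1\frac{dy}{(1-\lambda G(y))_+}\in(1,\infty].
\]

(a) If $\nu>\nu_*$, then with probability tending to one the following holds for all $f\in\mathcal F_L$, all $\epsilon\ge0$ and all $b$ with $|b-b^N(x^0)|\le\epsilon$. Every solution $x^*$ of $(P^\epsilon)$ satisfies $|x^*-x^0|\le C\epsilon/\sqrt d$, where $C=C(\delta,\lambda,\nu)$.

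(b) If $\nu<\nu_*$, then with probability tending to one there is $f\in\mathcal F_L$ for which $x^0$ is not the unique solution of $(P^0)$.
\end{thm}

For example, if the weights are equal and $x^0$ has $s=o(m)$ nonzero entries, then $d\sim2s\ln(m/s)$. Hence
\[
R_c\sim L\sqrt{8sm\ln(m/s)},\qquad \nu_*=\frac2{\lambda^2}\Big(\ln\frac1{1-\lambda}-\lambda\Big)\quad\text{if }\lambda=\lim\frac{R_c}R<1 .
\]

To interpret \eqref{Nstar}, let $z(t)$ be the effective dimension of the set of directions in which an undetected error can point at time $t$. Each measurement removes one dimension, while the dynamics thickens the set at angular speed $L$. This suggests the equation $\dot z=2L\sqrt{z(m-z)}-R$ with $z(0)=d$, and \eqref{Nstar} counts the measurements taken before $z$ reaches zero.

Part (a) follows by iterating Gordon's inequality \cite{G}. Part (b) is harder, because the thickened sets are not convex and the usual duality argument does not apply. We construct an undetected solution instead. The construction borrows Gaussian conditioning and the Onsager correction from approximate message passing \cite{B,BM}, which Montanari and Richard \cite{MR} used for a nonconvex problem over a cone. We do not determine the best constant in Theorem~\ref{rate} or the cost of solving $(P^\epsilon)$.

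\section{Proofs of Results}

Gaussian vectors and matrices are standard unless stated otherwise. Limits of random variables are in probability, and ``w.h.p.'' means with probability tending to one. For a compact subset $S$ of the unit sphere, put $\omega(S)=\E\max_{v\in S}\ip gv$, with $\omega(\emptyset)=-\infty$. We use three known facts, in which $A$ is an $n\times m$ Gaussian matrix.

\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of a Gaussian vector has variance at most $1$. The singular values of $A$ are within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. See \cite{V}.
\item[(F2)] (Gordon \cite{G}.) For nonempty $S$ and continuous $\psi$,
\[
\E\max_{v\in S}\big[\psi(v)-|Av|\big]\le\E\max_{v\in S}\big[\psi(v)+\ip gv\big]-\sqrt{n-1}.
\]
\item[(F3)] (\cite[Section 7.1]{ALMT}.) Fix $\eta>0$ and let $n\to\infty$. For closed convex cones $C$, the probability that $C\cap\ker A\ne\{0\}$ tends to $1$ if $\Delta(C)\ge(1+\eta)n$, and to $0$ if $\Delta(C)\le(1-\eta)n$.
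\end{itemize}

The first lemma reduces both theorems to questions about curves on the sphere.

\begin{lem}\label{curve}
(i) Let $x,y$ be distinct solutions of $\dot x=f(t,x)$ with $f\in\mathcal F_L$, and put $h=(y-x)/|y-x|$. Then $|\dot h|\le L$ and $|y(t)-x(t)|\ge e^{-Lt}|y(0)-x(0)|$. If $A$ has rows $a_{k+1},\ldots,a_{k+n}$, then
\[
\Big(\sum_{i=k+1}^{k+n}\ip{a_i}{h(i/R)}^2\Big)^{1/2}\ge|Ah(k/R)|-\|A\|\frac{Ln}R .
\]

(ii) Let $0=i_0<i_1<\cdots$ be finitely or infinitely many integers. Let $h_0,h_1,\ldots$ be unit vectors such that, for $j\ge1$,
\[
\angle(h_{j-1},h_j)\le\frac{L'(i_j-i_{j-1})}R,\qquad h_j\perp a_{i_j},\qquad h_{j-1},h_j\perp a_i\ \ (i_{j-1}<i<i_j).
\]
Then for every $L''>L'$ there is a smooth skew-symmetric $B(t)$, with $\|B(t)\|\le L''$, such that the system $\dot x=B(t)x$ has $b_i(h_0)=0$ for all $i\le\sup_ji_j$.
\end{lem}

\begin{proof}
(i) The first two claims follow from $|\dot y-\dot x|\le L|y-x|$. The vector with entries $\ip{a_i}{h(i/R)-h(k/R)}$ is the integral over $[k/R,(k+n)/R]$ of $A\dot h(t)$ with its entries $i<Rt$ set to zero. Its norm is therefore at most $\|A\|Ln/R$.

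(ii) On $[i_{j-1}/R,i_j/R]$, let $h(t)$ run smoothly along a shortest arc from $h_{j-1}$ to $h_j$ within their span, with speed at most $L''$ and at rest near both ends. (We may change the signs of $h_1,h_2,\ldots$ so that no two consecutive vectors are antipodal.) Then $\ip{a_i}{h(i/R)}=0$. If there is a last node, keep $h$ constant afterwards. The matrix $B=\dot hh^T-h\dot h^T$ satisfies $Bh=\dot h$ and $\|B\|=|\dot h|$.
\end{proof}

\subsection{Proof of Theorem~\ref{rate}}

\emph{Part (a).} The set $S$ of $2s$-sparse unit vectors has $\omega(S)=O(\sqrt H)$; see \cite{V}. Also $1\le H\le m$. Let $A$ be Gaussian with $N=\lceil C_1H\rceil$ rows, where $C_1$ is a large constant. By (F1) and (F2), with probability at least $1/2$ we have $\min_S|Av|\ge\sqrt N/2$ and $\|A\|\le C_2\sqrt m$. We may assume $C_2\sqrt m\ge\sqrt N$. If $R\ge4C_2L\sqrt{mN}$, then $\|A\|LN/R\le\sqrt N/4$ and $LN/R\le1$. Now apply Lemma~\ref{curve}(i) with $k=0$.

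\medskip
\emph{Part (b).} Put $\theta=60/\sqrt{mH}$, and let $P_k$ be the orthogonal projection onto the span of $a_1,\ldots,a_{2^k}$. We first find $s$-sparse unit vectors $x,x'$ with
\begin{equation}\label{pair}
|x-x'|\ge1,\qquad|P_k(x-x')|\le\theta2^k\quad\text{for all }k\ge0 .
\end{equation}

Let $X$ be uniform on the set of vectors with $s$ entries equal to $\pm s^{-1/2}$ and all others zero. For a fixed $x$ in this set,
\begin{equation}\label{ball}
\PP(|X-x|<1)=\PP(\ip Xx>\tfrac12)\le\min\{e^{-s/8},(4s/m)^{s/2}\}\le e^{-H/22}.
\end{equation}
The first term in the minimum comes from Hoeffding's inequality for the signs. The second bounds the probability that the supports share at least $s/2$ indices. The last inequality follows by taking their geometric mean with weights $10/11$ and $1/11$.

Choose $n=2^{k_0}$ with $H/200<n\le H/100$ if $H\ge100$, and $n=1$ otherwise. In both cases $\theta^2mn\ge16$. Call $x$ good if $|P_kx|\le\theta2^{k-1}$ for all $k\ge k_0$. Since $\E XX^T=I/m$, we have $\E|P_kX|^2\le2^k/m$. By Markov's inequality,
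\[
\PP(X\text{ is not good})\le\sum_{k\ge k_0}\frac4{\theta^2m2^k}\le\frac12 .
\]
If $n=1$, any good $x$ and $x'=-x$ satisfy \eqref{pair}.

Suppose $n>1$. For $k<k_0$ and good $x$, the vector $P_kx$ lies in a ball of radius $\theta n/2$ and dimension at most $2^k$. Partition this ball into at most $(3n/2^k)^{2^k}$ cells of diameter at most $\theta2^k$. Recording the cell for each $k<k_0$ divides the good vectors into at most
\[
\prod_{k<k_0}(3n/2^k)^{2^k}\le\exp\Big(n\sum_{j\ge1}2^{-j}\ln(3\cdot2^j)\Big)=12^n
\]
classes. One class has probability at least $\frac12\,12^{-n}\ge24^{-H/100}>e^{-H/22}$. By \eqref{ball} it contains two vectors at distance at least $1$. They satisfy \eqref{pair}.

Next we verify the hypotheses of Lemma~\ref{curve}(ii) with $h_0=(x-x')/|x-x'|$, infinitely many nodes, and $L'=13\theta R\le0.78L$. If $\theta>1/4$, take $i_j=j$ and any unit $h_j\perp a_j$, with signs chosen so that consecutive angles are at most $\pi/2<13\theta$.

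Otherwise let $K\ge1$ be the largest integer with $\theta2^K\le1/2$. For $1\le k\le K$ put
\[
i_k=2^{k-1},\qquad h_k=\frac{(I-P_k)h_0}{|(I-P_k)h_0|}.
\]
Then $h_k\perp a_i$ for $i\le2^k$, and $\angle(h_0,h_k)=\arcsin|P_kh_0|\le2\theta2^k$. Thus $\angle(h_{k-1},h_k)\le12\theta(i_k-i_{k-1})$.

Put $\ell=2^{K-1}$, so that $\ell>1/(8\theta)$ and $2\ell\le1/(2\theta)<m$. For $j\ge1$ let $i_{K+j}=(j+1)\ell$, and let $h_{K+j}$ be a unit vector orthogonal to the $2\ell$ sensors with $j\ell<i\le(j+2)\ell$. With suitable signs, consecutive angles are at most $\pi/2<13\theta\ell$.

In both cases the lemma gives a skew-symmetric $B$ with $\|B\|\le0.9L$. By linearity, $f(t,x)=B(t)x$ has $b_i(x)=b_i(x')$ for all $i$.

\medskip
\emph{Part (c).} Let $B_1,B_2,\ldots$ be dense, for locally uniform convergence, among the continuous skew-symmetric matrix functions of norm at most $0.9L$. Choose smooth $\chi_k:(0,\infty)\to[0,1]$ with disjoint compact supports in $(0,1)$ accumulating only at $0$, such that $|r\chi_k'(r)|\le1/9$ and $\chi_k(r_k)=1$ for some $r_k$. Translates of one wide bump in the variable $\ln r$ will do. Put
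\[
f_*(t,x)=\sum_k\chi_k(|x|)B_k(t)x,\qquad f_*(t,0)=0 .
\]
Away from the origin its derivative in $x$ has norm at most $0.9L(1+1/9)=L$, so $f_*\in\mathcal F_L$. Its flow preserves norms, and on the sphere of radius $r_k$ it is the flow of $B_k$.

Given the sensors and $R$, take $B,x,x'$ from part (b) and a sequence of indices $k$ along which $B_k\to B$. Since $|x|=|x'|=1$, continuous dependence on the coefficients gives $|b^N(r_kx)-b^N(r_kx')|/r_k\to0$. As $|r_kx-r_kx'|\ge r_k$, this proves (c). \qed

\subsection{Proof of Theorem~\ref{exact}(a)}

In this subsection and the next, $p>0$ is a small constant, and
\[
n=\lfloor pd\rfloor,\qquad\alpha=Ln/R,\qquad\text{so that}\quad\alpha\sqrt{m/d}\to p\lambda/2 .
\]
For $j\ge0$, let $A_j$ have rows $a_{jn+1},\ldots,a_{(j+1)n}$. The number of blocks used will not depend on $d$. Errors written $O(p^2)$ or $o(p)$ refer to $p\to0$ after the limit $d\to\infty$.

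Let $S_0$ be the set of unit vectors in $D$. Define
\[
S_j'=\{v\in S_j:\ |A_jv|\le4\alpha\sqrt m\},
\]
and let $S_{j+1}$ be the set of unit vectors within angle $\alpha$ of $S_j'$. We show below that $S_K=\emptyset$ w.h.p.\ for some $K$ with $Kp<\nu$.

This suffices. Indeed, $Kn\le N$ eventually, and w.h.p.\ $\|A_j\|\le3\sqrt m$ for all $j<K$. Let $0\ne x-x^0\in D$, and let $h$ be the curve of Lemma~\ref{curve}(i) for the solutions starting at $x^0$ and $x$. Some $j<K$ has $|A_jh(jn/R)|>4\alpha\sqrt m$, since otherwise $h(jn/R)\in S_j$ for all $j\le K$ by induction. The lemma then gives
\[
|b^N(x)-b^N(x^0)|\ge e^{-LN/R}\alpha\sqrt m\,|x-x^0|\ge c\sqrt d\,|x-x^0|
\]
with $c>0$ constant, because $LN/R$ is bounded. For $x=x^*$ the left side is at most $2\epsilon$.

Say that a random set $S$ has \emph{size at most $y$} if for each $\eta>0$ we have $\omega(S)\le(\sqrt y+\eta)\sqrt d$ w.h.p. The set $S_0$ has size at most $1$. We follow the size through the two operations.

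\emph{Measuring.} Let $S_j$ have size at most $y$, and condition on $S_j\neq\emptyset$. For $0<\beta\le\pi/2$, the function
\[
\Phi(A)=\E_g\max_{v\in S_j}\big[\cos\beta\,\ip gv-\sin\beta\,|Av|\big]
\]
is $1$-Lipschitz. Given $S_j$, the mean of $\Phi(A_j)$ is at most $\omega(S_j)-\sin\beta\sqrt{n-1}$, by (F2). So, by (F1), on the event $S_j'\ne\emptyset$,
\[
\cos\beta\;\omega(S_j')+\sin\beta\,(\sqrt n-4\alpha\sqrt m)\le\omega(S_j)+O_{\PP}(1).
\]
Here $(\sqrt n-4\alpha\sqrt m)/\sqrt d\to\sqrt p-2p\lambda>\sqrt{\tilde p}$, where
\[
\tilde p=(\sqrt p-3p\lambda)^2=p+o(p).
\]
If $y\le\tilde p$, the choice $\beta=\pi/2$ shows that $S_j'=\emptyset$ w.h.p. Otherwise the choice $\sin^2\beta=\tilde p/y$ shows that $S_j'$ has size at most $y-\tilde p$.

\emph{Thickening.} Let $S_j'$ have size at most $y\le1$. If $\max_{S_j'}\ip gv=|g|\sin\phi$ with $|\phi|\le\pi/2$, then
\[
\max_{S_{j+1}}\ip gv=|g|\sin\min(\phi+\alpha,\pi/2)\le|g|\,(\sin\phi+\alpha\cos\phi+\alpha^2/2).
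\]
The middle expression is nondecreasing in $\phi$. Both maxima concentrate by (F1), and $|g|/\sqrt m\to1$. Hence $S_{j+1}$ has size at most
\[
\big(\sqrt y+\tfrac12p\lambda\sqrt{1-\delta y}+\tfrac18p^2\lambda^2\big)^2=y+p\lambda G(y)+O(p^2).
\]

Combining the two steps, $S_j$ has size at most $y_j$, where $y_0=1$ and, as long as $y_j>\tilde p$,
\[
y_{j+1}=y_j-p\,(1-\lambda G(y_j))+o(p).
\]
The error is uniform because $G$ is uniformly continuous. Since $\nu_*<\infty$, the function $1-\lambda G$ is positive on $[0,1]$: it would be Lipschitz near any zero, and the integral would diverge. So the $y_j$ decrease until $y_{K-1}\le\tilde p$ for some $K$, and then $S_K=\emptyset$ w.h.p. Finally, as $p\to0$,
\[
(K-1)p=(1+o(1))\sum_{j<K-1}\frac{y_j-y_{j+1}}{1-\lambda G(y_j)}\longrightarrow\nu_* .
\]
Thus $Kp<\nu$ for small $p$. \qed

\subsection{Proof of Theorem~\ref{exact}(b)}

In place of the sets $S_j$ we follow a rule that selects a unit vector from a Gaussian input. A \emph{$\rho$-pair} is a jointly Gaussian pair of standard Gaussian vectors with cross-covariance $\rho I$.

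\begin{Def}
A sequence of random maps $u$ from $\R^m$ to its unit sphere has type $y>0$ if the following hold for Gaussian inputs independent of $u$.
\begin{itemize}
\item[(T1)] $\ip g{u(g)}/\sqrt d\to\sqrt y$.
\item[(T2)] For each $\rho\in[0,1]$ there is a constant $\xi(\rho)\ge\rho$ such that $\ip{u(g)}{u(g')}\to\xi(\rho)$ for a $\rho$-pair $(g,g')$.
\end{itemize}
\end{Def}

Property (T2) is the substitute for convexity. The next three lemmas show that it holds initially and survives both motion and measurement.

\begin{lem}\label{start}
Let $C$ be closed convex cones with $\Delta(C)/d\to y>0$. Along a subsequence there is a map of type $y$ with values in $C$.
\end{lem}

\begin{proof}
Write $\Pi=\Pi_C$ and $\Delta=\Delta(C)$. Put $u(g)=\Pi g/|\Pi g|$, and use a fixed unit vector of $C$ when $\Pi g=0$. Since $\ip g{\Pi g}=|\Pi g|^2$, (F1) gives (T1).

Let $k(\rho)=\E\ip{\Pi g}{\Pi g'}/\Delta$ for a $\rho$-pair. By the Hermite expansion, $k$ is a power series with nonnegative coefficients, $k(1)=1$, and $k'(1)=\E\|J\|_F^2/\Delta$, where $J$ is the Jacobian of $\Pi$ at $g$. Almost everywhere $J$ is symmetric with spectrum in $[0,1]$. Gaussian integration by parts therefore gives
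\[
\E\|J\|_F^2\le\E\operatorname{tr}J=\E\ip g{\Pi g}=\Delta .
\]
So $k$ is $1$-Lipschitz on $[0,1]$, and $k(\rho)\ge\rho$. Pass to a subsequence along which $k$ converges uniformly to a function $\xi$. The variable $|\Pi g-\Pi g'|$ has second moment $2\Delta(1-k(\rho))$, and it has bounded variance by (F1). This gives (T2).
\end{proof}

\begin{lem}\label{tilt}
Let $u$ have type $y<1$, and let $\alpha'\sqrt{m/d}\to a\in[0,1]$. Let $g^\perp$ be the unit vector in the direction of $g-\ip g{u(g)}u(g)$. Then
\[
\hat u(g)=\cos\alpha'\,u(g)+\sin\alpha'\,g^\perp
\]
has type $y+2aG(y)+O(a^2)$, with an absolute implied constant.
\end{lem}

\begin{proof}
Write $\ip g{u(g)}=|g|\sin\phi$, so that $\cos\phi\to\sqrt{1-\delta y}>0$. Then
\[
\ip g{\hat u(g)}=\cos\alpha'\,\ip g{u(g)}+\sin\alpha'\,|g|\cos\phi ,
\]
which gives (T1) with the stated type. Also $|\hat u(g)-k_1u(g)-k_2g/\sqrt m|\to0$ for some constants $k_1,k_2$. Since $|\hat u|=1$, they satisfy $k_1^2+2k_1k_2\sqrt{\delta y}+k_2^2=1$. For a $\rho$-pair we have $\ip{u(g)}{g'}/\sqrt m\to\rho\sqrt{\delta y}$. Hence
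\[
\ip{\hat u(g)}{\hat u(g')}\to k_1^2\xi(\rho)+(1-k_1^2)\rho\ge\rho .\qedhere
\]
\end{proof}

\begin{lem}\label{cut}
Let $u$ have type $y$ and be measurable with respect to a $\sigma$-field $\mathcal P$. Let $0<y^-<y$ and $\eta>0$. Let $A$ be a Gaussian matrix, independent of $\mathcal P$, with at most $(y-y^-)d$ rows. There is a random map $Y:\R^m\to\R^m$, built from $u$, $A$ and new independent randomness, such that $u\circ Y$ has type $y^-$. Moreover, if $g$ is Gaussian and independent of $\mathcal P$, $A$ and the new randomness, then $Y(g)$ is Gaussian and independent of $\mathcal P$, and
\[
|Au(Y(g))|\le\eta\sqrt d\quad\text{w.h.p.}
\]
\end{lem}

\begin{proof}
We first treat a matrix $A$ with $(\tau+o(1))d$ rows, where $0<\tau<y$. We obtain the conclusion with type $y-\tau$ and the bound
\begin{equation}\label{onestep}
|Au(Y(g))|^2/d\le2\tau^2/y+o_{\PP}(1).
\end{equation}

\emph{Step 1: the map $Y$.} Let $\gamma$ be a new Gaussian vector, and choose $\beta\in(0,\pi/2)$ with $\sin^2\beta=\tau/y$. Put
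\[
v=u(g),\quad r=\frac{Av}{|Av|},\quad z=(I-vv^T)A^Tr+\ip\gamma vv,\quad Y(g)=\cos\beta\,g-\sin\beta\,z .
\]
Given $\mathcal P$, $g$ and $Av$, the vector $z$ is standard Gaussian. Thus $Y(g)$ and $W=\sin\beta\,g+\cos\beta\,z$ are independent Gaussian vectors, jointly independent of $\mathcal P$.

Put $v^+=u(Y(g))$. Then $\ip W{v^+}=O_{\PP}(1)$. Expressing $g$ and $z$ through $Y(g)$ and $W$, we get
\begin{equation}\label{corr}
\frac{\ip g{v^+}}{\sqrt d}\to\cos\beta\sqrt y=\sqrt{y-\tau},\qquad\frac{\ip z{v^+}}{\sqrt d}\to-\sin\beta\sqrt y=-\sqrt\tau .
\end{equation}
The first limit is (T1) for $u\circ Y$.

\emph{Step 2: proof of \eqref{onestep}.} By (T2), $\ip v{v^+}\to\chi:=\xi(\cos\beta)\ge\cos\beta$. Since $A^Tr=z+(|Av|-\ip\gamma v)v$, the second limit in \eqref{corr} gives
\[
\ip r{Av^+}/\sqrt d\to-\sqrt\tau\,(1-\chi).
\]
The remaining part of $Av^+$ is $(I-rr^T)A(I-vv^T)v^+$. Condition on $\mathcal P,g,\gamma,Av$ and $A^Tr$, which determine $v^+$. This part is then a centered Gaussian vector on $r^\perp$ with variance $1-\ip v{v^+}^2$ in each direction. Therefore
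\[
|Av^+|^2/d\to\tau(1-\chi)^2+\tau(1-\chi^2)=2\tau(1-\chi)\le2\tau\sin^2\beta=2\tau^2/y .
\]

\emph{Step 3: property (T2).} Let $(g,g')$ be a $\rho$-pair, and let $v',r',z'$ correspond to $g'$. Put $q=\xi(\rho)$. Then $\ip v{v'}\to q$, and so $\ip r{r'}\to q$. We compare $(z,z')$ with an exact $q$-pair.

Let $\mathcal G=\sigma(\mathcal P,g,g')$. Let $P$ be the projection onto a $\mathcal G$-measurable plane $E$ containing $v$ and $v'$, and put $Q=I-P$. Call a random unit vector \emph{admissible} if it is determined by $\mathcal G$ and $AP$. Given $\mathcal G$, the matrices $AP$ and $AQ$ are independent. So for admissible $r_1,r_2$, the vectors $QA^Tr_1$ and $QA^Tr_2$ form an $\ip{r_1}{r_2}$-pair on $E^\perp$, conditionally on $(\mathcal G,AP,\gamma)$. The vectors $r,r'$ are admissible, $Qz=QA^Tr$ and $Qz'=QA^Tr'$. The components $Pz,Pz'$ are determined by $(\mathcal G,AP,\gamma)$.

Choose an admissible $\tilde r$ with $\ip r{\tilde r}=q$ and $|\tilde r-r'|\to0$. Take a new independent $q$-pair $(\zeta,\zeta')$, and put
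\[
\tilde z=QA^Tr+P\zeta,\qquad\tilde z'=QA^T\tilde r+P\zeta' .
\]
This is a $q$-pair independent of $\mathcal G$. Define
\[
U(x)=u(\cos\beta\,g-\sin\beta\,x),\qquad U'(x)=u(\cos\beta\,g'-\sin\beta\,x).
\]
By (T2) for $u$,
\begin{equation}\label{overlap}
\ip{U(\tilde z)}{U'(\tilde z')}\to\xi(\rho\cos^2\beta+q\sin^2\beta)\ge\rho .
\end{equation}
It remains to prove $|U'(z')-U'(\tilde z')|\to0$ and $|U(z)-U(\tilde z)|\to0$. We prove the first. The second is the same argument with $r$ in place of both $r'$ and $\tilde r$.

Fix $\kappa\in(0,1)$. Choose admissible $r_1,r_2$ with $\ip{r_1}{r'}=\ip{r_2}{\tilde r}=\kappa$ and with $r_1=r_2$ w.h.p. This is possible because, when $|\tilde r-r'|$ is small, a multiple of $r'+\tilde r$ plus a vector orthogonal to both will do. Put $z_l=QA^Tr_l+P\zeta''$ for $l=1,2$, where $\zeta''$ is a new Gaussian vector.

Given $\mathcal G$, each of $(z',z_1)$ and $(\tilde z',z_2)$ consists of a $\kappa$-pair on $E^\perp$ and an independent $0$-pair on $E$. This law has a density with respect to the law of a $\kappa$-pair on $\R^m$. The density is a function of the four coordinates in $E\times E$ and does not depend on $m$. Consequently, events whose probability tends to zero for a $\kappa$-pair independent of $\mathcal G$ also have probability tending to zero for these two pairs.

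For such a $\kappa$-pair, the two arguments of $u$ in the definition of $U'$ form a pair with correlation $\cos^2\beta+\kappa\sin^2\beta\ge\kappa$. Hence (T2) shows that both $|U'(z')-U'(z_1)|^2$ and $|U'(\tilde z')-U'(z_2)|^2$ are at most $3(1-\kappa)$ w.h.p. Since $z_1=z_2$ w.h.p.\ and $\kappa$ is arbitrary, $|U'(z')-U'(\tilde z')|\to0$. Together with \eqref{overlap}, this proves (T2) for $u\circ Y$.

\emph{Step 4: subdivision.} For the matrix in the statement, add independent Gaussian rows if necessary, and split it into $M$ blocks with $\tau=(y-y^-)/M$ each. Apply Steps 1--3 to the blocks in turn, enlarging $\mathcal P$ each time. This gives maps $Y^{(1)},\ldots,Y^{(M)}$, and we put $Y=Y^{(1)}\circ\cdots\circ Y^{(M)}$.

The input received by $Y^{(l)}$ is Gaussian and independent of the first $l$ stages. So \eqref{onestep} holds for every block at the same vector $u(Y(g))$. Summing over the blocks,
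\[
|Au(Y(g))|^2/d\le\frac{2(y-y^-)^2}{My^-}+o_{\PP}(1).
\]
A large constant $M$ completes the proof.
\end{proof}

We now construct the undetected solution. For $\sigma>0$ put
\[
F_\sigma(y)=\big(1-(1-\sigma)\lambda G(y)\big)_++\sigma .
\]
By monotone convergence we can fix $\sigma\in(0,1/2)$ with $\int_\sigma^{1-\sigma}dy/F_\sigma(y)>\nu+\sigma$. The solution of $\dot y=-F_\sigma(y)$, $y(0)=1-\sigma$, then stays in $[\sigma,1-\sigma]$ on $[0,\nu+\sigma]$. Take $p\le\sigma/2$ small, and put
\[
K=\lfloor\nu/p\rfloor+1,\qquad y_j=y(jp),\qquad\alpha'=(1-\sigma)\alpha .
\]
Then $Kn\ge N$ eventually. Moreover, uniformly for $j<K$,
\begin{equation}\label{slack}
y_{j+1}+p\le y_j+(1-\sigma)p\lambda G(y_j)-\sigma p+o(p).
\end{equation}

Let $C=D\cap\ker A_0$. We have $\Delta(C)/d\to1-p$. To see this, intersect $C$ with the kernel of $\lfloor td\rfloor$ further Gaussian rows. By (F3) for $D$, the intersection is w.h.p.\ nontrivial if $0<t<1-p$ and w.h.p.\ trivial if $t>1-p$. By (F3) for $C$, applied conditionally on $A_0$, this forces the stated limit.

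\medskip
{\bf Claim.} W.h.p.\ there are unit vectors $v_0\in C$ and $v_1,\ldots,v_K$ such that, for $1\le j\le K$,
\begin{equation}\label{chain}
\angle(v_{j-1},v_j)\le\alpha',\qquad|A_jv_{j-1}|+|A_jv_j|\le C_0\,p^{3/2}\sqrt d ,
\end{equation}
where $C_0$ depends only on $\lambda$ and $\sigma$.
\medskip

The matrices $A_1,\ldots,A_K$ are independent of $C$. It therefore suffices to treat deterministic cones with $\Delta(C)/d\to1-p$. It also suffices to show that every subsequence has a further subsequence along which the claim holds. Lemma~\ref{start} then gives a map $u_0$ with values in $C$ and type $1-p\ge y_1+p$.

Suppose that $u_{j-1}$ has type at least $y_j+p$. Apply Lemma~\ref{cut} with $A=A_j$, $y^-=y_j$ and $\eta=p^2$, letting $\mathcal P$ contain all earlier stages. This gives a map $Y_j$. Then apply Lemma~\ref{tilt} to $u_{j-1}\circ Y_j$, with $a=(1-\sigma)p\lambda/2$. The result is a map $u_j$ of type
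\[
y_j+(1-\sigma)p\lambda G(y_j)+O(p^2).
\]
For $j<K$ and small $p$ this is at least $y_{j+1}+p$, by \eqref{slack}. So the construction continues up to $u_K$.

Now take a new Gaussian vector $g_K$, and define backwards
\[
g_{j-1}=Y_j(g_j),\qquad v_j=u_j(g_j).
\]
By Lemma~\ref{cut}, each $g_j$ is Gaussian and independent of the first $j$ stages, including $A_j$. Since $v_{j-1}=(u_{j-1}\circ Y_j)(g_j)$, we have $|A_jv_{j-1}|\le p^2\sqrt d$ w.h.p. The definition of $u_j$ gives
\[
v_j=\cos\alpha'\,v_{j-1}+\sin\alpha'\;\frac{g_j/|g_j|-\sin\phi\;v_{j-1}}{\cos\phi},
\]
where $\sin\phi=\ip{g_j}{v_{j-1}}/|g_j|$ and $\cos^2\phi\to1-\delta y_j\ge\sigma$. By independence, $|A_jg_j|/|g_j|\le2\sqrt{pd}$ w.h.p. Also $\alpha'\le p\lambda$ eventually. These bounds give \eqref{chain}, and $v_0\in C$ by construction. The claim is proved.

It remains to make the constraints exact. For $0\le j<K$, let $M_j$ be the $2n\times m$ matrix formed by $A_j$ and $A_{j+1}$. By \eqref{chain} and $A_0v_0=0$, we have $|M_jv_j|\le2C_0p^{3/2}\sqrt d$. For small $p$, (F1) shows that all $2n$ singular values of $M_j$ exceed $\sqrt m/2$ w.h.p. Hence there is a unit vector $h_{j+1}\in\ker A_j\cap\ker A_{j+1}$ with
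\[
\angle(v_j,h_{j+1})\le8C_0\,p^{3/2}\sqrt{d/m}\le\sigma\alpha/3 .
\]
The last inequality holds for small $p$ because $\alpha\sim\frac12p\lambda\sqrt{d/m}$.

Put $h_0=v_0$ and $i_j=jn$. For $1\le j\le K$, both $h_{j-1}$ and $h_j$ lie in $\ker A_{j-1}$, and the angle between them is at most $(1-\sigma/3)Ln/R$. Lemma~\ref{curve}(ii) gives a linear $f\in\mathcal F_L$ with $b^N(h_0)=0$. Since $h_0\in D$, there is $t>0$ with $\|x^0+th_0\|_{1,w}\le\|x^0\|_{1,w}$. By linearity, $b^N(x^0+th_0)=b^N(x^0)$. Thus $x^0$ is not the unique solution of $(P^0)$. \qed

\end{document}
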